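\documentclass[twoside]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Exa}[Thm]{Example}
\newtheorem{Rem}[Thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\Hs}{\mathcal H}
\newcommand{\En}{\mathcal E}
\newcommand{\I}{\mathbf I}
\newcommand{\ip}[2]{\langle #1|#2\rangle}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\pow}{pow}

\begin{document}
\title{\bf Sharp One-Sided Bounds for Functionals\\
Over Arbitrary Tangent Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
For i.i.d.\ observations and a differentiable real functional, we determine
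the attainable local asymptotic power of one-sided tests, and the attainable
confidence probability of lower limits, over a tangent cone that need not be
convex. Both are governed by an effective standard deviation that is monotone
in the distance of the alternatives. At small distances it is the norm of the
projection of the influence curve on a convex hull. At large distances it is
the norm of the projection on an explicit closure of the cone, which lies
between the norm closure and the weak closure. Uniformly optimal tests and
estimators exist if and only if the two norms agree. For convex cones we also
find the exact power under composite null hypotheses, which answers a question
of Rieder.
\par\noindent{\sl MSC 2020 classification}: 62G20, 62G10, 62C20.
\end{abstract}

\section{Introduction}
Let $x_1,\dots,x_n$ be independent with common law in a model $\mathcal P$,
and let $T\colon\mathcal P\to\R$ be the parameter of interest. Fix
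$P\in\mathcal P$, and write $\Hs$ for the space of centered functions in
$L_2(P)$. We are given a cone $\G\subset\Hs$ of tangents. Thus $0\in\G$,
positive multiples of tangents are tangents, and each $g\in\G$ belongs to a
path in $\mathcal P$ with
\begin{equation}\label{path}
 \sqrt{dP_{g,s}}=(1+\tfrac12sg)\sqrt{dP}+o(s),\qquad s\downarrow0 .
\end{equation}
The functional has an influence curve $\kappa\in\Hs$: along all such paths,
\begin{equation}\label{diff}
 T(P_{g,s})=T(P)+s\ip\kappa g+o(s).
\end{equation}
Our only further assumption is that $\ip\kappa g>0$ for some $g\in\G$.

For linear $\G$, efficiency is described by the projection $\bar\kappa$ of
$\kappa$ on $\cl\lin\G$; see van der Vaart (1998; Chapter~25). For convex
$\G$, Rieder (2014; Theorems 2.1 and~3.1) showed that one-sided problems are
governed by the projection $\tilde\kappa$ on $\cl\G$. The best guaranteed power
at level $\alpha$, against an increase of $T$ by at least $c/\sqrt n$, is
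\begin{equation}\label{rieder}
 \Phi\bigl(-u_\alpha+c/\|\tilde\kappa\|\bigr),
\end{equation}
and one linear test attains it for all $c$. Lower confidence limits behave in
the same way. He left nonconvex cones aside, and asked (Remark~2.6) what power
remains over a convex cone if the level must be kept on a composite null
hypothesis. Lower bounds for estimators over nonlinear cones, under other
criteria, are due to van der Vaart (1989).

The limit problem is that of detecting a Gaussian shift from a given set.
Burnashev (1979) studied when such a set may be replaced by a smaller one. For
two convex sets a closest pair is least favorable; see Ingster and Suslina
(2003), and Armstrong and Koles\'ar (2018) for confidence limits. Ermakov
(2013) described, in terms of the weak topology, when bounded sets can be
tested consistently. For general sets, Abdalla, Paouris and Vershynin (2026)
compared the detection radius with the second moment bound under regularity
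conditions. Zheng and Wang (2026; Theorem~2) proved a comparison, up to a
factor~$2$ in amplitude, for every compact set in $\R^d$. They also show that
one side of their comparison is an equality iff the set contains the shortest
point of its convex hull.

The present paper removes convexity from Rieder's theorems, with exact
constants and in any dimension. In \eqref{rieder}, $\|\tilde\kappa\|$ has to be
replaced by a function $\sigma(\alpha,c)$. That this function has a variational
expression is classical minimax theory. Theorem~\ref{main} shows that it is
monotone in both arguments and that
\[
 \sigma(\alpha,0+)=\|\kappa^+\|,\qquad
 \sigma(\alpha,\infty)=\|\kappa^\sharp\| .
\]
Here $\kappa^+$ is the projection of $\kappa$ on the closed convex hull of the
tangents that increase $T$, and $\kappa^\sharp$ is a projection on a set
$\G^\sharp$ which we call the Gaussian closure of $\G$. So $\|\kappa^\sharp\|$
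is the best constant for which an upper bound of the form \eqref{rieder} holds.
A test that is optimal for all $c$ exists iff $\kappa^+\in\G^\sharp$. The same
condition decides the existence of a uniformly best estimator
(Theorem~\ref{conf}).

In finite dimension, $\G^\sharp$ is the ordinary closure and the limit
$c\to\infty$ is elementary. In infinite dimension, neither the norm closure nor
the weak closure gives the right answer (Subsection~\ref{ss.ex}). The main step
there is a reduction to finitely many coordinates that loses nothing in the
error exponent (Lemma~\ref{reduce}).

Theorem~\ref{comp} treats composite null hypotheses and answers Rieder's
question. Proposition~\ref{unb} extends his bound for median unbiased
estimators from the asymptotically linear ones to all estimators.

\paragraph{Notation}
$\Phi$ and $\varphi$ are the standard normal distribution function and density,
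$\Phi(-u_\alpha)=\alpha$, and $\I$ is the indicator. A \emph{prior} is a
finitely supported probability. We put $P_{n,g}=P_{g,1/\sqrt n}$ and
$W_n(h)=n^{-1/2}\sum_{i\le n}h(x_i)$. Alternatives $P_{g,t/\sqrt n}$ are
included, as they belong to the tangent $tg$. Upper bounds use only one path
per tangent, while attainment holds along all paths. As in Rieder (2014),
procedures may depend on the fixed~$P$.

\section{One-Sided Tests}
\subsection{Hypotheses, Projections, and the Limit Experiment}
For $c>0$ define
\[
 K_c=\{g\in\G:\ip\kappa g\ge c\},\qquad A=\{g\in\G:\ip\kappa g=1\},
\]
so that $A\ne\emptyset$ and $K_c=\bigcup_{t\ge c}tA$. A test sequence
$\tau=(\tau_n)$ has \emph{level} $\alpha\in(0,1)$ on $N\subset\G$ if
$\limsup_n\int\tau_n\,dP^n_{n,h}\le\alpha$ for all $h\in N$. We bound
\begin{equation}\label{pow}
 \pow_c(\tau)=\inf_{F\subset K_c\text{ finite}}\ \limsup_n\ \min_{g\in F}
 \int\tau_n\,dP^n_{n,g}.
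\end{equation}
The sequence \emph{attains} the value $\beta$ if
$\liminf_n\int\tau_n\,dP^n_{n,g}\ge\beta$ for all $g\in K_c$. It is
\emph{maximin} for $N$ versus $K_c$ if it has level $\alpha$ on $N$ and attains
the supremum of \eqref{pow} over all sequences of that level. For
$0\ne a\in\Hs$, the linear test
\[
 \tau_n[a]=\I\bigl(W_n(a)>u_\alpha\|a\|\bigr)
\]
has limiting power $\Phi(-u_\alpha+\ip ag/\|a\|)$ at $g$, by Le Cam's third
lemma.

\paragraph{The Convex Hull}
Let $a^+$ be the element of least norm in $\cl\conv A$. Then $\ip\kappa{a^+}=1$
and
\begin{equation}\label{aplus}
 \inf_{g\in A}\ip{a^+}g=\|a^+\|^2 .
\end{equation}
The vector $\kappa^+=a^+/\|a^+\|^2$ satisfies
$\ip\kappa{\kappa^+}=\|\kappa^+\|^2$, and $\ip{\kappa^+}g\ge\ip\kappa g$ on
$A$. Hence it is the projection of $\kappa$ on the closed convex cone generated
by $A$. If $\G$ is convex, then $\kappa^+=\tilde\kappa$, because
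$\ip\kappa{\tilde\kappa}>0$.

\paragraph{The Gaussian Closure}
For $B\subset\Hs$ and $\lambda>0$ define the \emph{energy} and the
\emph{Gaussian closure} by
\begin{gather}
 \En_\lambda(B)=\inf_{\pi\text{ prior on }B}
 \iint e^{\lambda\ip gh}\,\pi(dg)\,\pi(dh),\\
 B^\sharp=\{a\in\Hs:\En_\lambda(B-a)=1\text{ for all }\lambda>0\},
\end{gather}
with $\En_\lambda(\emptyset)=\infty$. By Lemma~\ref{closure}, $B^\sharp$ lies
between the norm closure and the weak closure of $B$, and $\G^\sharp$ is a
cone.

\paragraph{The Limit Experiment}
Under $Q_0$, let $(W(h))_{h\in\Hs}$ be centered Gaussian with covariance
$\ip gh$, on the $\sigma$-field that it generates. Put
\[
 L_g=e^{W(g)-\|g\|^2/2},\qquad dQ_g=L_g\,dQ_0,\qquad
 L_{c\pi}=\int L_{cg}\,\pi(dg),
\]
and write $\E_g$ for expectation under $Q_g$. We use the following standard
facts. First, $\E_0L_gL_h=e^{\ip gh}$. Second,
$|\E_g\psi-\E_h\psi|\le\|g-h\|$ for every test $\psi$. Third,
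\begin{equation}\label{deriv}
 (L_{cg}-1)/c\longrightarrow W(g)\quad\text{in }L_2(Q_0),\qquad c\downarrow0 .
\end{equation}
Finally, the tests form a weakly compact convex subset of $L_2(Q_0)$, on which
each $\E_g$ is weakly continuous.

Let $\beta_\pi(\alpha,c)$ be the Neyman--Pearson power at level $\alpha$ for
$Q_0$ against $L_{c\pi}\,dQ_0$. By the minimax theorem (compare Krafft and
Witting, 1967),
\begin{equation}\label{beta}
 \beta(\alpha,c):=\max_{\E_0\psi\le\alpha}\ \inf_{g\in A}\E_{cg}\psi
 =\inf_{\pi\text{ prior on }A}\beta_\pi(\alpha,c).
\end{equation}
By \eqref{aplus} and the Neyman--Pearson lemma,
\begin{equation}\label{sandwich}
 \Phi(-u_\alpha+c\|a^+\|)\le\beta(\alpha,c)\le\Phi(-u_\alpha+c\|g\|),
 \qquad g\in A .
\end{equation}
So we may define $\sigma(\alpha,c)\in(0,\|\kappa^+\|]$ by
$\beta(\alpha,c)=\Phi(-u_\alpha+c/\sigma(\alpha,c))$.

\subsection{Asymptotic Power Bounds for Arbitrary Cones}
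\begin{Thm}\label{main}
Let $\G$ be any tangent cone with $A\ne\emptyset$.
\begin{itemize}
\item[\rm(a)] Every test sequence of level $\alpha$ on $\{0\}$ satisfies
\begin{equation}\label{bound}
 \pow_c(\tau)\le\Phi\Bigl(-u_\alpha+\frac c{\sigma(\alpha,c)}\Bigr).
\end{equation}
Some sequence of that level attains the bound, and it is unique up to
$o_{P^n}(1)$.
\item[\rm(b)] The function $\sigma$ is nondecreasing in $\alpha$ and
nonincreasing in $c$. The cone $\G^\sharp$ contains a point $\kappa^\sharp$
nearest to $\kappa$, and for every $\alpha$,
\begin{equation}\label{limits}
 \lim_{c\downarrow0}\sigma(\alpha,c)=\|\kappa^+\|,\qquad
 \lim_{c\to\infty}\sigma(\alpha,c)=\|\kappa^\sharp\| .
\end{equation}
Moreover,
\begin{equation}\label{formula}
 \|\kappa^\sharp\|^{-2}=\lim_{\lambda\to\infty}\lambda^{-1}\log\En_\lambda(A).
\end{equation}
\item[\rm(c)] The following statements are equivalent:
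\begin{itemize}
\item[\rm(i)] $\kappa^+\in\G^\sharp$;
\item[\rm(ii)] $\sigma(\alpha,c)=\|\kappa^+\|$ for all $\alpha$ and $c$;
\item[\rm(iii)] for some $\alpha$, one test sequence is maximin for $\{0\}$
versus $K_c$ for all $c>0$.
\end{itemize}
If they hold, $(\tau_n[\kappa^+])$ is maximin for all $\alpha$ and $c$.
\end{itemize}
\end{Thm}

\begin{proof}
(a) Let $\psi$ be any maximizer in \eqref{beta}. Choose priors $\pi_m$ with
$\beta_m:=\beta_{\pi_m}(\alpha,c)\to\beta:=\beta(\alpha,c)$, and write
$L_m=L_{c\pi_m}$. Since $\ip\kappa g=1$ on $A$, the variable $\log L_m$ is the
sum of $cW(\kappa)/\|\kappa\|^2$ and an independent term. It therefore has a
positive density bounded by $\|\kappa\|/c$. The Neyman--Pearson test is
$\psi_m=\I(L_m>k_m)$, where
\[
 k_m\ge\E_0L_m(1-\psi_m)=1-\beta_m\longrightarrow1-\beta>0 .
\]
As in Rieder (2014; Lemma~4.1),
\[
 \E_0|\psi_m-\psi|\,|L_m-k_m|=\E_0(\psi_m-\psi)(L_m-k_m)
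 \le\beta_m-\beta\longrightarrow0 .
\]
The density bound gives $\sup_mQ_0(|L_m/k_m-1|\le\varepsilon)\to0$ as
$\varepsilon\to0$. Hence $\psi_m\to\psi$ in $Q_0$-probability. So the maximizer
is unique, takes only the values $0$ and $1$, and has size $\alpha$.

Each $\psi_m$ depends on finitely many Gaussian coordinates and has a convex
acceptance region $C_m$. The inequality of Ehrhard (1983) states that, for
nonempty convex $C,C'\subset\R^d$, standard normal $\gamma$, and
$0<\theta<1$,
\[
 \Phi^{-1}\gamma\bigl(\theta C+(1-\theta)C'\bigr)\ge
 \theta\,\Phi^{-1}\gamma(C)+(1-\theta)\,\Phi^{-1}\gamma(C').
\]
Apply it to the translates of $C_m$ and let $m\to\infty$. This shows that
\begin{equation}\label{convex}
 \delta(g):=u_\alpha+\Phi^{-1}(\E_g\psi)\ \text{ is convex on }\Hs,
 \qquad\delta(0)=0 .
\end{equation}
Consequently,
\begin{equation}\label{ray}
 \delta(tg)\ge\frac tc\,\delta(cg)\ge\frac t{\sigma(\alpha,c)},
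 \qquad g\in A,\ t\ge c .
\end{equation}
In particular, $\psi$ has power at least $\beta$ on all of $K_c$.

We pass to the i.i.d.\ model by Lemma~\ref{limit}. Let $\tau$ have level
$\alpha$, and let $\pi$ be a prior on $A$ with support $F$. Every limit test of
$\tau$ has size at most $\alpha$, so
\begin{equation}\label{finite}
 \limsup_n\min_{g\in F}\int\tau_n\,dP^n_{n,cg}\le\beta_\pi(\alpha,c).
\end{equation}
This proves \eqref{bound}. A sequence all of whose limits equal $\psi$ exists,
and it attains the bound. Conversely, every limit of an attaining sequence is a
maximizer in \eqref{beta}, hence equals $\psi$. Uniqueness follows from
Lemma~\ref{limit}(c).

\medskip
(b) \emph{Monotonicity.} Monotonicity in $c$ is contained in \eqref{ray}. For
monotonicity in $\alpha$, fix $\pi$ and $c$. Ehrhard's inequality, applied to
the sublevel sets of the convex function $\log L_{c\pi}$, shows that
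$y\mapsto\Phi^{-1}Q_0(\log L_{c\pi}\le y)$ is concave. It is an increasing
bijection of $\R$. Its inverse $f$ is convex, and $\log L_{c\pi}$ is
distributed as $f(Z)$ with $Z$ standard normal. Define $v$ by
\[
 \Phi(v(u))=\int_{-\infty}^ue^{f(z)}\varphi(z)\,dz
 =1-\beta_\pi(\Phi(-u),c).
\]
We claim that $v'\le1$; this is a one-dimensional instance of the contraction
principle of Caffarelli (2000). A supporting line of $f$ at $u$, of slope $s$,
gives $e^{f(z)}\varphi(z)\ge q\,\varphi(z-s)$ for some $q>0$, with equality at
$z=u$. Integration shows that $q\le1$ and that
$\Phi(v(u))=q\,\Phi(u-s)+(1-q)p$ for some $p\in[0,1]$. Since
$\varphi\circ\Phi^{-1}$ is concave and nonnegative,
\[
 \varphi(v(u))\ge q\,\varphi(u-s)=e^{f(u)}\varphi(u)=v'(u)\,\varphi(v(u)),
\]
as claimed. Thus $u_\alpha+\Phi^{-1}\beta_\pi(\alpha,c)=u_\alpha-v(u_\alpha)$
is nonincreasing in $\alpha$. So is its infimum over $\pi$, which is
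$c/\sigma(\alpha,c)$.

\emph{Small $c$.} Let $\pi$ be a prior on $A$ with mean $b$. By \eqref{deriv},
$\E_0|L_{c\pi}-L_{cb}|=o(c)$, whence
$\beta(\alpha,c)\le\Phi(-u_\alpha+c\|b\|)+o(c)$. Let $b\to a^+$ and use
\eqref{sandwich}. This gives the first limit in \eqref{limits}.

\emph{Large $c$.} Put $\rho=\sup_c1/\sigma(\alpha,c)$, which is finite by
\eqref{sandwich}. Then
\begin{equation}\label{expo}
 1-\beta(\alpha,c)\ge\Phi(u_\alpha-c\rho)
 =\exp\bigl(-\tfrac12c^2\rho^2+o(c^2)\bigr),\qquad c\to\infty .
\end{equation}
If $a\in A^\sharp$, Lemma~\ref{closure}(b) gives
$\beta(\alpha,c)\le\Phi(-u_\alpha+c\|a\|)$ for all $c$, so $\|a\|\ge\rho$.

Suppose that $A^\sharp$ had no point of norm $\rho$. Apply Lemma~\ref{reduce}
with $B=A$, $r=\rho$ and $M=16(\rho+1)^2$. It provides a finite dimensional $V$
and an $r'\in(\rho,\rho+1]$ such that $A'=\{g\in A:\|\pr_Vg\|\le r'\}$ has
$\En_\lambda(A')\ge e^{M\lambda}$ for large $\lambda$. For large $c$,
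Lemma~\ref{energy} then yields a test of $0$ against $cA'$ with both errors at
most $4\exp(-c^2(\rho+1)^2/2)$.

To deal with $A\setminus A'$, let $X=\sum_iW(e_i)e_i$ for an orthonormal basis
$(e_i)$ of $V$. The test $\I(\|X\|>\sqrt c)$ has size tending to $0$. On
$c(A\setminus A')$ its error of the second kind is at most
\[
 Q_0\bigl(\|X\|\ge cr'-\sqrt c\bigr)=\exp\bigl(-\tfrac12c^2r'^2+o(c^2)\bigr).
\]
The maximum of the two tests eventually has size at most $\alpha$, and it
contradicts \eqref{expo}. We conclude that
\begin{equation}\label{rho}
 \rho=\min\{\|a\|:a\in A^\sharp\}.
\end{equation}
If $\ip\kappa a=1$, the point nearest to $\kappa$ on the ray through $a$ is
$a/\|a\|^2$, at squared distance $\|\kappa\|^2-\|a\|^{-2}$. On rays with
$\ip\kappa a\le0$ the nearest point is $0$. By Lemma~\ref{closure}(c), the
points of $\G^\sharp$ nearest to $\kappa$ are therefore the vectors $a/\|a\|^2$
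with $a$ a minimizer in \eqref{rho}. They all have norm $1/\rho$. This gives
the second limit in \eqref{limits}.

\emph{Formula \eqref{formula}.} Lemma~\ref{closure}(b) and \eqref{rho} give
$\En_\lambda(A)\le e^{\lambda\rho^2}$. For $0<r<\rho$, apply Lemma~\ref{reduce}
with $M=r^2$, and let $V,r',A'$ be as there. Since $r'>r$ and the unit sphere
of $V$ is compact, finitely many half-spaces $\{g:\ip eg\ge r\}$ with
$\|e\|=1$ cover $A\setminus A'$. Each has energy at least $e^{\lambda r^2}$, by
Jensen's inequality. Now \eqref{union} gives
$\liminf_\lambda\lambda^{-1}\log\En_\lambda(A)\ge r^2$.

\medskip
(c) Statement (i) means that $a^+\in A^\sharp$. Since
$A^\sharp\subset\cl\conv A$ and the minimum in \eqref{rho} is attained, this is
equivalent to $\|\kappa^\sharp\|=\|\kappa^+\|$. By (b), it is therefore
equivalent to (ii). Under (ii), $(\tau_n[\kappa^+])$ attains \eqref{bound}, by
\eqref{aplus}. So (iii) holds.

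Assume (iii), and let $\psi$ be a limit test of the sequence. Then
$\E_0\psi=\alpha$, and $\E_{cg}\psi\ge\Phi(-u_\alpha+c\|a^+\|)$ for all
$g\in A$ and $c>0$. Differentiating at $c=0$ by \eqref{deriv}, we get
$\E_0\psi W(g)\ge\varphi(u_\alpha)\|a^+\|$ on $A$. By Lemma~\ref{half},
$\psi=\I(W(a^+)>u_\alpha\|a^+\|)$. This test is a maximizer in \eqref{beta} for
every $c$, so \eqref{aplus} gives $\sigma(\alpha,c)=\|\kappa^+\|$ for every
$c$. Letting $c\to\infty$ yields $\|\kappa^\sharp\|=\|\kappa^+\|$.
\end{proof}

\begin{Rem}
If $\G$ is convex, then $\kappa^+=\tilde\kappa\in\cl\G\subset\G^\sharp$, and
\eqref{bound} becomes \eqref{rieder}. One-point priors then suffice in
\eqref{finite}, so we recover Rieder's bound in its original form, for
$\inf_{K_c}\limsup_n$. For nonconvex cones the finite sets in \eqref{pow} are
needed. Without them, a sequence could score well by aiming at different
tangents along different subsequences.
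\end{Rem}

\subsection{Comparison of the Closures}\label{ss.ex}
In the following examples $T(Q)=\int\kappa\,dQ$, the tangents are bounded, and
$dP_{g,s}=(1+sg)\,dP$ for small $s$.

\begin{Exa}[the two limits differ]
Let $e_1,\dots,e_k$ be orthonormal, $k\ge2$, let $\kappa=\sum_ie_i$, and let
$\G$ be the union of the rays through the $e_i$. Then
$A=A^\sharp=\{e_1,\dots,e_k\}$. So $\sigma(\alpha,\cdot)$ falls from $\sqrt k$
to $1$, and no test is maximin for all $c$.
\end{Exa}

\begin{Exa}[the norm closure is too small]
Let $P=\mathcal N(0,1)$ and $\kappa(x)=x$. Suppose that some unknown event $D$
is oversampled:
\[
 \G=\{s(\I_D-P(D)):s\ge0,\ D\text{ Borel}\}.
\]
A projection of $\kappa$ on $\cl\G$ has squared norm
$\sup_y\varphi(y)^2/(\Phi(y)\Phi(-y))=2/\pi$. Single paths therefore give only
the bound $\Phi(-u_\alpha+c\sqrt{\pi/2})$.

Since $P$ is nonatomic, the indicators are weakly dense among the functions
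with values in $[0,1]$. By Lemma~\ref{closure}(a), $\G^\sharp$ contains all
bounded elements of $\Hs$. Hence $\kappa^\sharp=\kappa^+=\kappa$. The exact
bound is $\Phi(-u_\alpha+c)$, and the sample mean attains it for all $c$.
\end{Exa}

\begin{Exa}[the weak closure is too large]
Let $\kappa,e_1,e_2,\dots$ be orthonormal, and let $\G$ consist of the rays
through $A=\{\kappa+r_me_m:m\ge1\}$, where $0<r_m\to\infty$ and
$\sum_mr_m^{-2}=\infty$. By Bessel's inequality, $\kappa$ lies in the weak
closure of $A$. Hence $\kappa^+=\kappa$. Minimizing
$1+\sum_m\pi_m^2(e^{\lambda r_m^2}-1)$ over the weights $\pi_m$ gives
\[
 \En_\lambda(A-\kappa)
 =1+\Bigl(\sum\nolimits_m(e^{\lambda r_m^2}-1)^{-1}\Bigr)^{-1}.
\]
So a test that is maximin for all $c$ exists iff
$\sum_me^{-\lambda r_m^2}=\infty$ for all $\lambda$. This fails for
$r_m^2=\log(m+1)$. It holds for $r_m^2=\log\log(m+2)$, although no sequence in
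$A$ converges weakly to $\kappa$.
\end{Exa}

\subsection{Composite Null Hypotheses}
Put $J=\{g\in\G:\ip\kappa g=0\}$ and $H=\{g\in\G:\ip\kappa g\le0\}$. For convex
$\G$, Rieder (2014; Remark~2.6) asked whether
$\Phi(-u_\alpha+c/\|\bar\kappa\|)$ is the best guaranteed power subject to
level $\alpha$ on $J$, or on $H$. Part (b) below decides this. It rests on the
closest pair argument for convex hypotheses, which part (a) extends.

\begin{Thm}\label{comp}
{\rm(a)} Let $\G$ be arbitrary, let $N\subset H$ be a cone containing $0$, and
let $a_N$ be the element of least norm in $\cl\conv(A-N)$. If
\begin{equation}\label{pair}
 \dist(A^\sharp,N^\sharp)=\|a_N\|,
\end{equation}
then $(\tau_n[a_N])$ is maximin for $N$ versus $K_c$ for all $c$, with value
$\Phi(-u_\alpha+c\|a_N\|)$. If $\lin\G$ is finite dimensional and \eqref{pair}
fails, then no test sequence is maximin for all $c$.

{\rm(b)} Let $\G$ be convex, and let $\hat\kappa$ be the projection of $\kappa$
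on $\cl(\G-J)$. For $N=J$ and for $N=H$, the sequence $(\tau_n[\hat\kappa])$ is
maximin, with value
\[
 \Phi\bigl(-u_\alpha+c/\|\hat\kappa\|\bigr).
\]
This equals $\Phi(-u_\alpha+c/\|\bar\kappa\|)$ if $\bar\kappa\in\cl(\G-J)$, and
is strictly larger otherwise. The first case occurs whenever $H\ne J$.
\end{Thm}

\begin{proof}
(a) We have $\ip\kappa{a_N}\ge1$, so $a_N\ne0$. The infimum of $\ip{a_N}{g-h}$
over $g\in A$, $h\in N$ is $\|a_N\|^2$. Since $N$ is a cone, it follows that
$\ip{a_N}h\le0$ on $N$ and that $\inf_A\ip{a_N}g=\|a_N\|^2$. Thus the linear
test has level $\alpha$ on $N$, and its minimum power is the stated value.

Let $\tau$ have level $\alpha$ on $N$, and take $a\in A^\sharp$,
$b\in N^\sharp$. By Lemma~\ref{closure}(b), each limit test $\psi$ of $\tau$
has $\E_{cb}\psi\le\alpha$. Hence
$\E_{ca}\psi\le\Phi(-u_\alpha+c\|a-b\|)$. Choose a prior $\pi$ on $A$ with
$\E_0|L_{c\pi}-L_{ca}|\le\varepsilon$, and use $c$ times its support in
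\eqref{pow}. This gives
$\pow_c(\tau)\le\Phi(-u_\alpha+c\|a-b\|)+\varepsilon$, and the first assertion
follows.

Now let $V=\lin\G$ be finite dimensional. Gaussian closures are then ordinary
closures, so failure of \eqref{pair} means that $d:=\dist(A,N)>\|a_N\|$. Let
$\psi$ be a limit of a sequence that is maximin for all $c$. Then
$\E_{ch}\psi\le\alpha$ on $N$, and $\E_{cg}\psi\ge\Phi(-u_\alpha+c\|a_N\|)$ on
$A$. Letting $c\downarrow0$, we get $\E_0\psi=\alpha$ and
$\E_0\psi W(g-h)\ge\varphi(u_\alpha)\|a_N\|$. By Lemma~\ref{half}, $\psi$ is
the linear test. Its maximal error on $K_c$ is $\Phi(u_\alpha-c\|a_N\|)$.

Define $X$ from $V$ as in the proof of Theorem~\ref{main}, and choose $q$ with
$Q_0(\|X\|>q)=\alpha$. The test $\I(\dist(X,N)>q)$ has level $\alpha$ on $N$.
Its error on $K_c$ is at most $Q_0(\|X\|\ge cd-q)=\exp(-c^2d^2/2+o(c^2))$. For
large $c$ it beats $\psi$, and Lemma~\ref{limit}(b) gives a contradiction.

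(b) The set $\G-J$ is a convex cone containing $\G$ and $\pm J$. Hence
$\ip{\hat\kappa}g\ge\ip\kappa g$ on $\G$, and $\hat\kappa\perp J$. Suppose that
$H\ne J$, and pick $g_\pm\in\G$ with $\ip\kappa{g_\pm}=\pm1$. For each
$g\in\G$, some nonnegative multiple $g'$ of $g_+$ or $g_-$ has $g+g'\in J$. So
$-g=g'-(g+g')\in\G-J$. Thus $\G-J=\lin\G$ and $\hat\kappa=\bar\kappa$.

Whether or not $H=J$, it follows that $\ip{\hat\kappa}h\le0$ on $H$. Therefore
$\hat a=\hat\kappa/\|\hat\kappa\|^2$ satisfies
$\ip{\hat a}{g-h}\ge\|\hat a\|^2$ for $g\in A$, $h\in H$. Choose $g_m\in\G$ and
$h_m\in J$ with $g_m-h_m\to\hat a$. Then $\ip\kappa{g_m}\to1$, and rescaling
shows that $\hat a\in\cl(A-J)$. So $a_J=a_H=\hat a$, and \eqref{pair} holds in
both cases. Finally, $\hat\kappa$ is also the projection of $\bar\kappa$ on
$\cl(\G-J)$, whence
$\|\bar\kappa\|^2=\|\hat\kappa\|^2+\|\bar\kappa-\hat\kappa\|^2$.
\end{proof}

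\begin{Exa}
Let $e_1,e_2,e_3$ be orthonormal and $\kappa=e_1$. Let $\G$ be the convex cone
generated by $e_2$, $e_1+e_2+e_3$ and $e_1+e_2+2e_3$. Then
$A=\{(1,y,z):y\ge1,\ 1\le z\le2\}$, and $J=H$ is the ray through $e_2$. Hence
\[
 \|\tilde\kappa\|^2=\tfrac13,\qquad\|\hat\kappa\|^2=\tfrac12,\qquad
 \|\bar\kappa\|^2=1 .
\]
The exact power under the composite null hypothesis thus lies strictly between
the two bounds of Rieder (2014; Theorem~2.1).
\end{Exa}

For composite null hypotheses over nonconvex cones of infinite dimension, we
claim only the sufficiency of \eqref{pair}.

\section{Confidence Limits}
For an estimator sequence $(S_n)$ put $R_n=\sqrt n\,(S_n-T(P))$. The lower
limit $S_n-t/\sqrt n$ has confidence probability $P^n(R_n<t)$. We maximize this
probability subject to asymptotic median nonnegativity,
\begin{equation}\label{med}
 \liminf_nP^n_{n,g}\{S_n\ge T(P_{n,g})\}\ge\tfrac12
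 \qquad\text{for all }g\in\G\text{ with }\ip\kappa g>0 .
\end{equation}
For convex cones, Rieder needs such a condition only along tangents that
approach $\tilde\kappa$. A general cone has no single least favorable
direction.

\subsection{Confidence Bounds for Arbitrary Cones}
The function $\beta(\cdot,t)$ is concave and nondecreasing. By
\eqref{sandwich}, it is therefore a continuous, strictly increasing bijection
of $(0,1)$. Let $\alpha_t<\frac12$ solve $\beta(\alpha_t,t)=\frac12$, and put
$s(t)=\sigma(\alpha_t,t)$. Then $1-\alpha_t=\Phi(t/s(t))$.

\begin{Thm}\label{conf}
Let $\G$ be any tangent cone with $A\ne\emptyset$.
\begin{itemize}
\item[\rm(a)] If $(S_n)$ satisfies \eqref{med} and $t_n\to t\in(0,\infty)$,
then
\begin{equation}\label{cbound}
 \limsup_nP^n(R_n<t_n)\le\Phi\bigl(t/s(t)\bigr).
\end{equation}
For each $t$, some sequence satisfying \eqref{med} has
$P^n(R_n<t)\to\Phi(t/s(t))$.
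\item[\rm(b)] The function $s$ is nonincreasing, with $s(0+)=\|\kappa^+\|$ and
$s(\infty)=\|\kappa^\sharp\|$.
\item[\rm(c)] One sequence satisfying \eqref{med} attains the bound for all
$t>0$ iff $\kappa^+\in\G^\sharp$. In that case every sequence with
$R_n=W_n(\kappa^+)+o_{P^n}(1)$ does so.
\end{itemize}
\end{Thm}

\begin{proof}
(a) Let $\psi_t$ be a limit test of $\I(R_n\ge t_n)$. By \eqref{diff} and
\eqref{med}, $\E_{t'g}\psi_t\ge\frac12$ for $g\in A$ and $t'>t$. By continuity,
\begin{equation}\label{halfpower}
 \E_{tg}\psi_t\ge\tfrac12,\qquad g\in A .
\end{equation}
Hence $\E_0\psi_t\ge\alpha_t$, which proves \eqref{cbound}.

For attainment, let $(\tau_n)$ be maximin at level $\alpha_t$ against $K_t$. By
Lemma~\ref{limit}(c) we may take $\tau_n\in\{0,1\}$. Put
$R_n=t-n^{-1}+n^{1/4}\tau_n$. Then $P^n(R_n<t)\to1-\alpha_t$. If
$\ip\kappa g<t$, the event in \eqref{med} is eventually sure. If $g\in K_t$, it
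eventually contains $\{\tau_n=1\}$, whose limiting probability is at least
$\frac12$.

(b) The level $\alpha_t$ decreases in $t$. So $s$ is nonincreasing, by the two
monotonicity statements of Theorem~\ref{main}(b). By \eqref{sandwich},
$\alpha_t\to\frac12$ as $t\downarrow0$. Hence
$\sigma(\frac14,t)\le s(t)\le\|\kappa^+\|$ for small $t$. For all $t$, we have
$\|\kappa^\sharp\|\le s(t)\le\sigma(\frac12,t)$. Now apply \eqref{limits}.

(c) Let $R_n=W_n(\kappa^+)+o_{P^n}(1)$. Under $P^n_{n,g}$, the variable
$\sqrt n\,(S_n-T(P_{n,g}))$ is asymptotically normal with mean
$\ip{\kappa^+-\kappa}g$ and variance $\|\kappa^+\|^2$. Thus \eqref{med} holds,
and $P^n(R_n<t)\to\Phi(t/\|\kappa^+\|)$. If $\kappa^+\in\G^\sharp$, this is the
bound.

Conversely, let $(S_n)$ satisfy \eqref{med} and attain the bound for all $t$.
Take the limits $\psi_t$ of $\I(R_n\ge t)$ along one fixed ultrafilter. They
are nonincreasing in $t$, satisfy \eqref{halfpower}, and have
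$\E_0\psi_t=\alpha_t$. So $\psi_t$ is the maximizer in \eqref{beta} at
$(\alpha_t,t)$. The increasing limit $\psi_0=\lim_m\psi_{1/m}$ has size
$\frac12$. For $g\in A$,
\[
 \E_0\psi_t\frac{L_{tg}-1}t\ge\frac{\frac12-\alpha_t}t
 \ge\frac{\frac12-\Phi(-t\|a^+\|)}t .
\]
With $t=1/m\to0$, \eqref{deriv} gives $\E_0\psi_0W(g)\ge\varphi(0)\|a^+\|$. By
Lemma~\ref{half}, $\psi_0=\I(W(a^+)>0)$. Since $\psi_t\le\psi_0$,
\[
 \Phi^{-1}(\E_g\psi_t)-\ip{a^+}g/\|a^+\|\le0\qquad\text{for all }g\in\Hs .
\]
The left side is convex in $g$, by \eqref{convex}. Being bounded above, it is
constant, and its value at $0$ is $-u_{\alpha_t}$. Taking the infimum of
$\E_g\psi_t$ over $tA$, we get $\frac12=\Phi(-u_{\alpha_t}+t\|a^+\|)$. So
$s(t)=\|\kappa^+\|$ for all $t$. By (b), $\|\kappa^\sharp\|=\|\kappa^+\|$, that
is, $\kappa^+\in\G^\sharp$.
\end{proof}

\subsection{Median Unbiased Estimators Over Convex Cones}
Rieder (2014; Subsection~3.4) showed that, among asymptotically linear
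estimators, median unbiasedness forfeits the whole gain from the cone. The
classical completeness argument for similar tests removes the restriction to
that class.

\begin{Prop}\label{unb}
Let $\G$ be convex. Suppose that $(S_n)$ satisfies \eqref{med}, and also the
same condition for the events $\{S_n\le T(P_{n,g})\}$. Then
\[
 \limsup_nP^n(R_n<t)\le\Phi(t/\|\bar\kappa\|),\qquad t>0 .
\]
Sequences with $R_n=W_n(\bar\kappa)+o_{P^n}(1)$ satisfy both conditions and
attain the bound.
\end{Prop}

\begin{proof}
Let $\psi_t$ be a limit test of $\I(R_n\ge t)$. The second condition gives
$\E_{t'g}\psi_t\le\frac12$ for $g\in A$ and $0<t'<t$. With \eqref{halfpower},
this yields $\E_{tg}\psi_t=\frac12$ on $A$.

Power functions are real analytic along lines. Since $A$ is convex, each point
of its affine hull has the form $g+y(g-h)$ with $g,h\in A$ and $y\ge0$. So the
identity extends to the affine hull, and by continuity to its closure. Also
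$\lin A=\lin\G$, because adding a large multiple of an element of $A$ to any
tangent gives a positive multiple of an element of $A$. Hence the closed affine
hull contains $\bar\kappa/\|\bar\kappa\|^2$. The Neyman--Pearson lemma now
gives $\E_0\psi_t\ge\Phi(-t/\|\bar\kappa\|)$. The last assertion follows from
Le Cam's third lemma, as $\bar\kappa-\kappa\perp\G$.
\end{proof}

\section{Appendix}
\subsection{Limit Tests}
The first lemma is a form of Le Cam's representation theorem for tests; compare
van der Vaart (1998; Chapter~15).

\begin{Lem}\label{limit}
{\rm(a)} For each test sequence $(\tau_n)$ and each free ultrafilter
$\mathcal U$ on $\mathbb N$ there is a test $\psi$, called a limit test, such
that
\[
 \lim_{\mathcal U}\int\tau_n\,dP^n_{n,g}=\E_g\psi,\qquad g\in\G .
\]
For fixed $\mathcal U$, the map $(\tau_n)\mapsto\psi$ preserves order.

{\rm(b)} For each test $\psi$ there is a sequence all of whose limits equal
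$\psi$.

{\rm(c)} Let $\psi$ take only the values $0$ and $1$. Then any two sequences as
in {\rm(b)} differ by $o_{P^n}(1)$, and each satisfies
$\min(\tau_n,1-\tau_n)=o_{P^n}(1)$.
\end{Lem}

\begin{proof}
(a) For $\chi=f(W(h_1),\dots,W(h_k))$ with $f$ bounded and continuous, put
$\chi_n=f(W_n(h_1),\dots,W_n(h_k))$. Such $\chi$ are dense in $L_1(Q_0)$. By
the central limit theorem, $\chi\mapsto\lim_{\mathcal U}\int\tau_n\chi_n\,dP^n$
is a positive linear functional bounded by $\E_0|\chi|$. So it equals
$\E_0\psi\chi$ for a unique test $\psi$, and this construction preserves order.

By \eqref{path}, the likelihood ratio $\ell_n=dP^n_{n,g}/dP^n$ satisfies
$\log\ell_n=W_n(g)-\|g\|^2/2+o_{P^n}(1)$. Hence, for every $M>0$,
\[
 \lim_{\mathcal U}\int\tau_n\,dP^n_{n,g}\ge
 \lim_{\mathcal U}\int\tau_n(\ell_n\wedge M)\,dP^n=\E_0\psi(L_g\wedge M).
\]
Let $M\to\infty$, and argue likewise for $1-\tau_n$.

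(b) Choose tests $\chi^{(m)}$ of the above form with
$\E_0|\chi^{(m)}-\psi|\le2^{-m}$. By the central limit theorem, we can let
$m_n\to\infty$ so slowly that
$\int|\chi_n^{(m_n)}-\chi_n^{(m)}|\,dP^n\le3\cdot2^{-m}$ for all $m\le m_n$.
Take $\tau_n=\chi_n^{(m_n)}$.

(c) For a test $\chi$ of the above form, both $|\tau_n-\chi_n|$ and
$\min(\tau_n,1-\tau_n)$ are at most $\tau_n+\chi_n-2\tau_n\chi_n$. The
expectation of this bound tends to $\E_0|\psi-\chi|$, which can be made
arbitrarily small.
\end{proof}

\begin{Lem}\label{half}
Let $0\ne a\in\cl\conv B$. If a test $\psi$ has $\E_0\psi=\alpha$ and
$\E_0\psi W(g)\ge\varphi(u_\alpha)\|a\|$ for all $g\in B$, then
$\psi=\I(W(a)>u_\alpha\|a\|)$ almost surely.
\end{Lem}

\begin{proof}
The inequality extends to $g=a$. With $Z=W(a)/\|a\|$ it gives
$\E_0(\I(Z>u_\alpha)-\psi)(Z-u_\alpha)\le0$, while the integrand is
nonnegative.
\end{proof}

\subsection{The Gaussian Closure}
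By Jensen's inequality,
\begin{equation}\label{jensen}
 \En_{\lambda'}(B)\ge\En_\lambda(B)^{\lambda'/\lambda}\ge1,
 \qquad\lambda'\ge\lambda .
\end{equation}
A prior on a union of $k$ sets gives mass at least $1/k$ to one of them. Hence
\begin{equation}\label{union}
 \En_\lambda(B_1\cup\dots\cup B_k)\ge k^{-2}\min_i\En_\lambda(B_i).
\end{equation}

\begin{Lem}\label{closure}
{\rm(a)} The set $B^\sharp$ is contained in the weak closure of $B$, hence in
$\cl\conv B$. It contains the weak closure of every bounded subset of $B$,
hence $\cl B$.

{\rm(b)} Let $a\in B^\sharp$ and $c,\lambda>0$. Then
$\inf_\pi\E_0|L_{c\pi}-L_{ca}|=0$, where $\pi$ ranges over the priors on $B$,
and $\En_\lambda(B)\le e^{\lambda\|a\|^2}$.

{\rm(c)} The set $\G^\sharp$ is a cone, and
$A^\sharp=\{a\in\G^\sharp:\ip\kappa a=1\}$.
\end{Lem}

\begin{proof}
Let $a\in B^\sharp$ and write $Y=\ip{g-a}{h-a}$. We first show:
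\begin{itemize}
\item[$(*)$] For $v_1,\dots,v_k\in\Hs$ and $\varepsilon,\lambda>0$, there is a
prior $\pi$ on $\{g\in B:\max_i|\ip{v_i}{g-a}|\le\varepsilon\}$ with
$\iint e^{\lambda|Y|}\,d\pi\,d\pi\le1+\varepsilon$.
\end{itemize}
Choose $\pi_m$ with $\iint e^{mY}d\pi_m\,d\pi_m\le2$. All moments
$\iint Y^j=\|\int(g-a)^{\otimes j}d\pi_m\|^2$ are nonnegative. Therefore
$\iint e^{m|Y|}\le2\iint\cosh(mY)\le4$ and $\iint Y^2\le2/m^2$. By the
Cauchy--Schwarz inequality for tensors,
\[
 \int\ip v{g-a}^2\,d\pi_m\le\|v\|^2\Bigl(\iint Y^2\Bigr)^{1/2}
 \longrightarrow0 .
\]
So the set in $(*)$ eventually has $\pi_m$-mass at least $\frac12$. After
conditioning on it, $\iint e^{m|Y|}\le16$. Hence
$\iint e^{\lambda|Y|}\le16^{\lambda/m}$ for $m\ge\lambda$, which proves $(*)$.

(a) The first inclusion follows from $(*)$. Now let $a$ lie in the weak closure
of a bounded subset of $B$. Choose $g_1,g_2,\dots$ inductively in that subset,
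with $|\ip{g_i-a}{g_j-a}|\le\varepsilon$ for $i\ne j$. The uniform prior on
$g_1,\dots,g_m$ gives $\En_\lambda(B-a)\le e^{\lambda\varepsilon}+O(1/m)$.

(b) Under $Q_{ca}$, the ratio $L_{c\pi}/L_{ca}$ has mean $1$ and variance
$\iint e^{c^2Y}d\pi\,d\pi-1$. This proves the first claim. For the second, use
$(*)$ with $v_1=a$. On the support of that prior,
$\ip gh\le\|a\|^2+2\varepsilon+Y$.

(c) Clearly $(yB)^\sharp=yB^\sharp$ for $y>0$, so $\G^\sharp$ is a cone. The
inclusion $\subset$ follows from (a). Conversely, let $a\in\G^\sharp$ with
$\ip\kappa a=1$. Use $(*)$ with $B=\G$, $v_1=\kappa$, $v_2=a$ and
$\varepsilon\le\frac12$. On the support of $\pi$, put $y_g=\ip\kappa g$ and
$g^\circ=g/y_g\in A$. Then $g^\circ-a=(g-a+(1-y_g)a)/y_g$, so
\[
 |\ip{g^\circ-a}{h^\circ-a}|\le4\bigl(|Y|+\varepsilon^2(2+\|a\|^2)\bigr).
\]
Letting $\varepsilon\to0$ gives $\En_{\lambda/4}(A-a)=1$ for every $\lambda$.
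\end{proof}

\subsection{Tests From Large Energy}
The next lemma is not new. With better constants, it follows from Zheng and
Wang (2026; Theorem~2). Our results do not depend on these constants, and we
include a different short proof for completeness. Its first step is the infimum
convolution argument of Maurey (1991).

\begin{Lem}\label{energy}
For $B\subset\Hs$ and $c>0$, put $\En=\En_{c^2/32}(B)$. There is a test $\psi$
with $\E_0\psi\le4/\En$ and $\E_{cg}(1-\psi)\le4/\En$ for all $g\in B$.
\end{Lem}

\begin{proof}
The case $B=\emptyset$ is trivial. By weak compactness we may take $B$ finite,
so $B\subset\R^d$. By scaling we may take $c=8$. We first show that every prior
$\nu$ satisfies
\begin{equation}\label{inverse}
 \E_0L_\nu^{-1}\le\iint e^{2\ip gh}\,d\nu\,d\nu .
\end{equation}
The function $f=\log L_\nu$ is convex on $\R^d$. With $v=\|\nabla f\|^2$, this
gives $f(x)-v(x)-f(y)\le\|x-y\|^2/4$. The Pr\'ekopa--Leindler inequality states
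that $\int F_1\int F_2\le(\int F)^2$ for nonnegative functions with
$F_1(x)F_2(y)\le F(\frac{x+y}2)^2$. Apply it to $e^{f-v}$, $e^{-f}$ and $1$,
each multiplied by the standard normal density. We obtain
$\E_0(L_\nu e^{-v})\,\E_0L_\nu^{-1}\le1$. By H\"older's inequality,
\[
 1=(\E_0L_\nu)^3\le\E_0(L_\nu e^{-v})\,\E_0(L_\nu^2e^v).
\]
Since $\nabla f$ is the mean of the probability $L_g\,\nu(dg)/L_\nu$, Jensen's
inequality gives $L_\nu^2e^v\le\iint e^{\ip gh}L_gL_h\,d\nu\,d\nu$. These three
inequalities prove \eqref{inverse}.

Let $\mu$ attain $\En=\En_2(B)$. The first order conditions say that
$\int e^{2\ip gh}\mu(dh)\ge\En$ for all $g\in B$, with equality on the support
of $\mu$. The test $\psi=\I(L_\mu>\En)$ has size at most $1/\En$.

Fix $g\in B$ and put $w(h)=e^{2\ip gh}$. There is some $y\ge\En/2$ with
$p:=\mu(w\ge y)\ge\En^2/(4y^2)$, since otherwise $\int w\,d\mu<\En$. For
$\nu=\mu(\,\cdot\mid w\ge y)$, the right side of \eqref{inverse} is at most
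$\En/p$, by the equality on the support. Also
$L_\mu(x+8g)\ge y^4p\,L_\nu(x)$. Hence
\[
 \E_{8g}L_\mu^{-1}\le\frac{\En}{y^4p^2}\le\frac{16}{\En^3}.
\]
By Markov's inequality, $\E_{8g}(1-\psi)\le\min(1,16/\En^2)\le4/\En$.
\end{proof}

\subsection{Reduction to Finitely Many Coordinates}
We write $\pr_V$ for the orthogonal projection on a subspace $V$.

\begin{Lem}\label{reduce}
Let $r,M>0$, and suppose that $B^\sharp$ has no point of norm at most $r$. Then
there are a finite dimensional $V\subset\Hs$ and an $r'>r$ such that
$B'=\{g\in B:\|\pr_Vg\|\le r'\}$ satisfies $\En_\lambda(B')\ge e^{M\lambda}$
for all large $\lambda$.
\end{Lem}

\begin{proof}
Fix $a$ with $\|a\|\le r$. Since $a\notin B^\sharp$, \eqref{jensen} shows that
$\En_\lambda(B-a)\to\infty$. By Lemma~\ref{energy} there are $c>0$ and a test
$\psi$ with
\[
 \E_0\psi\le\tfrac18,\qquad\E_{c(g-a)}\psi\ge\tfrac78\quad(g\in B).
\]
Put $\varepsilon=e^{-(M+1)c^2}/64$. Choose a finite dimensional $V_a\ni a$ such
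that $\psi$ is within $\varepsilon$, in $L_1(Q_0)$, of a function of
$(W(h))_{h\in V_a}$. Let
\[
 \psi'=\E_0\bigl(\psi\bigm|W(h),\,h\perp V_a\bigr).
\]
This conditioning turns the approximating function into a constant. Therefore
$\E_0|\psi'-\E_0\psi|\le2\varepsilon$, and the event $D=\{\psi'>\frac14\}$ has
$Q_0(D)\le16\varepsilon$.

By independence, $\E_h\psi'=\E_{h-\pr_{V_a}h}\psi$ for all $h\in\Hs$. Consider
the weak neighborhood
\[
 U_a=\{g\in\Hs:\|\pr_{V_a}(g-a)\|<1/(8c)\}
\]
of $a$. For $g\in B\cap U_a$, the vector $cg-c\pr_{V_a}g$ is within $\frac18$
of $c(g-a)$, because $a\in V_a$. So $\E_{cg}\psi'\ge\frac34$, and hence
$Q_{cg}(D)\ge\frac12$. For any prior $\pi$ on $B\cap U_a$, the Cauchy--Schwarz
inequality now gives $\frac14\le16\varepsilon\,\E_0L_{c\pi}^2$. Thus
$\En_{c^2}(B\cap U_a)\ge e^{(M+1)c^2}$, and by \eqref{jensen},
\begin{equation}\label{local}
 \En_\lambda(B\cap U_a)\ge e^{(M+1)\lambda},\qquad\lambda\ge c^2 .
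\end{equation}

The closed ball of radius $r$ is weakly compact. So it is covered by a finite
union $U=U_{a_1}\cup\dots\cup U_{a_k}$. Put $V=V_{a_1}+\dots+V_{a_k}$. Then
$g\in U$ iff $\pr_Vg\in U$. The set $U\cap V$ is open in $V$ and contains the
compact ball of radius $r$ in $V$. It therefore contains the closed ball of
some radius $r'>r$ in $V$. Hence $B'\subset U$, and \eqref{union} with
\eqref{local} gives $\En_\lambda(B')\ge k^{-2}e^{(M+1)\lambda}\ge e^{M\lambda}$
for large $\lambda$.
\end{proof}

\end{document}
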